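# Exact conditions in the limit theorem for the minimal total expected cost in denumerable state dynamic programming, and an application in replacement theory

Claude

*Autonomous unpublished manuscript*

## 0. Summary

Consider a model with denumerably many states and finite decision sets whose average cost optimality equation has a solution $(g,v)$. Let $v_n$ be the minimal $n$-stage cost. We give four conditions under which $v_n-ng-v$ tends to a constant for every salvage cost in a prescribed, possibly unbounded, growth class around $v$. The conditions are also necessary in either of two situations: the convergence survives small surcharges on the decisions that miss the minimum in the optimality equation, or these decisions miss it by amounts bounded away from zero. Positive recurrence is not required under any policy, as a replacement model shows.

For salvage costs at a bounded distance from $v$ we also give a less explicit criterion for the existence of a possibly non-constant limit. This criterion is exact for each single cost function.

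## 1. Introduction

Hordijk and Tijms [10] (see also [9]) extended finite state results of Lanery and Schweitzer to a denumerable state space. They proved that $v_n-ng-v$ converges if $v_1-v$ is bounded, every stationary policy is non-dissipative, and the stationary policies obtained from the optimality equation are aperiodic. Under a further unichain assumption the limit is constant. Our purpose is to replace these hypotheses by conditions that are both necessary and sufficient.

For finitely many states, exact conditions for convergence were found by Schweitzer and Federgruen [12]. For finite models without running costs, Hermans and de Cooman [8] characterized convergence to a constant by two properties, top class regularity and top class absorption. Conditions C1 and C3 below are modelled on these.

For infinite state spaces, later work has concentrated on unbounded $v_1-v$; see Sennott [13], Aviv and Federgruen [2], Chen and Meyn [5], and Arapostathis and Borkar [1]. Cavazos-Cadena [3] treats the differences $v_n(i)-v_n(j)$ under penalized costs. Cavazos-Cadena and Fernández-Gaucherand [4] give an exact criterion for the convergence of such differences, but within a Lyapunov condition on all policies. As far as we know, all these results rest on a positive recurrent optimal policy, and no exact criterion has been published for the denumerable model without a recurrence hypothesis.

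It turns out that positive recurrence is not the right condition. What matters is that, for each long horizon separately, the controller can arrange at no loss to *finish* in a fixed finite set with high probability. This is possible even when all mean return times are infinite under all policies and some optimal policy leaves every finite set for good.

We assume throughout that the optimality equation is solvable. Our criteria concern whole classes of salvage costs, and we do not study $v_n(i)-v_n(j)$ when $v_n-ng$ diverges. Section 2 states the results, section 3 gives the application, and the appendix contains the proofs.

## 2. Exact conditions for the asymptotic behaviour of the minimal total expected cost

The state space $I$ is denumerable and each decision set $A(i)$ is finite. Decision $a$ in state $i$ has a real cost $c(i,a)$ and leads to state $j$ with probability $p_{ij}(a)$. We write $P_ah(i)=\sum_jp_{ij}(a)h(j)$. A policy $R$ may be randomized and history dependent, so that a lottery between two policies is again equivalent to a policy. Stationary policies are non-randomized. The state and the decision at time $t=0,1,\dots$ are $X_t$ and $\Delta_t$.

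The next two assumptions are in force throughout.

*Assumption 1. There are a number $g$ and a finite function $v$, with $P_a|v|(i)<\infty$ for all $i$ and $a$, such that*

$$v(i)=\min_{a\in A(i)}\{c(i,a)-g+P_av(i)\},\qquad i\in I. \tag{2.1}$$

Define the *regret* of a decision, and the accumulated regret, by

$$b(i,a)=c(i,a)-g+P_av(i)-v(i)\ge0,\qquad B_n=\sum_{t<n}b(X_t,\Delta_t)\quad(n\le\infty).$$

The decisions in $A^*(i)=\{a: b(i,a)=0\}$ are called *conserving*, and so is a policy that uses only these. A *surcharge* is a finite function $s(i,a)\ge0$ that vanishes on the conserving decisions. Replacing $c$ by $c+s$ preserves (2.1) and the sets $A^*(i)$.

*Assumption 2. A number $\theta^*\in(0,\infty]$ and a function $w\ge0$ are given, and the functions $w_0=w$, $w_{n+1}(i)=\max_aP_aw_n(i)$ are finite.*

A salvage cost $v_0$ is *admissible* if $|v_0-v|\le\theta w+M$ for some $\theta\in(0,\theta^*)$ and some constant $M$. The choice $w=0$ is always allowed, and admissibility then means that $v_0-v$ is bounded. The choice $w=|v|$, $\theta^*>1$ makes $v_0=0$ admissible.

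For admissible $v_0$ the minimal total expected costs

$$v_{n+1}(i)=\min_{a\in A(i)}\{c(i,a)+P_av_n(i)\}$$

are finite, by assumption 2. The two limit relations of [10] are

$$\lim_{n\to\infty}\{v_n(i)-ng-v(i)\}\ \text{ exists and is bounded in } i, \tag{2.2}$$

$$\lim_{n\to\infty}\{v_n(i)-ng\}=v(i)+\ell\ \text{ for all } i,\text{ with a finite constant }\ell. \tag{2.3}$$

We now introduce the four conditions. A *path* of length $n$ is a sequence $i_0,\dots,i_n$ in which each transition has positive probability under some conserving decision.

*Condition C1. There is a state $z$ such that, from each state, there are paths to $z$ of all sufficiently large lengths.*

Let $S$ be the set of states that can be reached by a path from $z$. It does not depend on the choice of $z$, and it is closed under conserving decisions.

*Condition C2. For each $\varepsilon>0$ there is a finite set $K$ such that*

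$$\liminf_{n\to\infty}\ \max_{R\text{ conserving}}P_{i,R}\{X_n\in K\}\ge1-\varepsilon\qquad\text{for all } i.$$

The policy here may depend on $n$, and nothing is required before time $n$.

Call a set $G$ *attracting* if, for every stationary policy $f$ and every $i$,

$$P_{i,f}\{B_\infty<\infty\text{ and }X_t\notin G\text{ for all }t\}=0.$$

*Condition C3. The set $S$ is attracting.*

*Condition C4. For each $\theta\in(0,\theta^*)$ the upper limit, as $n\to\infty$, of*

$$W_n^\theta(i)=\max_RE_{i,R}\{\theta w(X_n)-B_n\}$$

*is finite and independent of $i$.*

**Remark 2.1.** If $w=0$, then C4 holds trivially. If C1 and C2 hold with $S=I$, then C3 is trivial, and by lemma 1 below C4 says only that each sequence $W_n^\theta(z)$ is bounded. If $P_aw(i)\le\rho w(i)+d$ for all $i$ and $a$, with constants $0<\rho<1$ and $d\ge0$, then C4 follows from C1–C3 for every $\theta^*$; see remark 1 in the appendix.

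**Theorem 1.**

(a) *If C1–C4 hold, then (2.3) holds for every admissible $v_0$, both for the costs $c$ and for the costs $c+s$ with any surcharge $s$.*

(b) *Conversely, let $\gamma>0$. If (2.3) holds for every admissible $v_0$ and all costs $c+s$, where $s$ is a surcharge with values in $\{0,\gamma\}$, then C1–C4 hold.*

(c) *If the positive regrets are bounded away from zero, then C1–C4 are necessary and sufficient for (2.3) to hold for every admissible $v_0$, for the costs $c$ alone.*

We turn to (2.2). Call $Q\subset I$ a *basic class* if there are non-empty sets $A'(i)\subset A^*(i)$, $i\in Q$, under which $Q$ is closed and for which the model restricted to $Q$ and $A'$ satisfies C1 and C2 with $S=Q$.

**Theorem 2.** *If the union of the basic classes is attracting, then (2.2) holds whenever $v_0-v$ is bounded.*

**Remark 2.2.** Theorems 1 and 2 contain the theorem of [10]. The case of bounded $v_1-v$ is covered by starting from $v_1-g$ in place of $v_0$.

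Under the hypotheses of [10] for (2.2), each stationary policy $f$ almost surely enters a positive recurrent class $Q$. If $f$ is not conserving on $Q$, then $B_\infty=\infty$ almost surely once $Q$ is entered. Otherwise $Q$ is also a positive recurrent class of a conserving stationary policy $f'$. It is then aperiodic, and hence basic. So theorem 2 applies.

Under the further unichain hypothesis, the $n$-step distributions of a conserving stationary policy converge to a single probability distribution, which gives C1 and C2. Moreover $Q$ meets $S$, because both are closed under $f'$. This gives C3.

**Remark 2.3.** The surcharges cannot be omitted from theorem 1(b). Let $I=\{1,2,\dots\}$. In state $k$ one may move to $k+1$ at no cost, or to any $j\le k$ at cost $1/k$. Take $g=0$ and $v=w=0$. By moving back only at the last stage, one sees that $v_n(i)\to\inf v_0$ for every bounded $v_0$. Yet C1 fails.

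The last theorem covers such cases too, at the price of being less explicit. Give $l^1(I)\times\mathbb R$ the norm $\|\mu\|_1+|\beta|$. Let $H_n(i)$ be the set of pairs $(\mu,\beta)$ such that, under some policy started in $i$, $X_n$ has distribution $\mu$ and $EB_n\le\beta$. Let $H(i)$ be the set of pairs whose distance to $H_n(i)$ tends to zero. Thus $H(i)$ describes what can be achieved approximately at *every* late time.

**Theorem 3.** *Relation (2.2) holds for all $v_0$ with $v_0-v$ bounded if and only if the following is true: for each $i$, each sequence $n_k\to\infty$ and each bounded sequence $\xi_k\in H_{n_k}(i)$, the convex hull of $\{\xi_k\}$ is at distance zero from $H(i)$. In that case, for all these $v_0$,*

$$\lim_{n\to\infty}\{v_n(i)-ng\}=v(i)+\inf_{(\mu,\beta)\in H(i)}\Big\{\beta+\sum_j\mu(j)\big(v_0(j)-v(j)\big)\Big\}, \tag{2.4}$$

*and (2.3) holds for all of them if and only if $H(i)$ does not depend on $i$.*

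## 3. A limit theorem in replacement theory

A firm needs one machine in every period. Let $I=\mathbb Z$. In state $k\ge0$ the firm owns a machine of age $k$. In state $-l<0$ a new machine will arrive after $l$ periods; a substitute is hired at cost $g$, and the next state is $-l+1$.

A machine of age $k$ has market value $\sigma(k)$, where $\sigma$ is bounded. Put $\sigma(i)=\sigma(0)$ for $i<0$. In state $k\ge0$ there are two decisions.

* *Keep.* The next state is $k+1$ and the operating cost is $g-\sigma(k)+\sigma(k+1)$. Thus operating cost plus depreciation equals the rent.
* *Replace.* The firm sells its machine, orders a new one and hires a substitute, at total cost $g+\sigma(0)-\sigma(k)$. A charge $\gamma>0$ is added unless $k$ belongs to a given set $J$ of trade-in ages. The next state is $-l$ with probability $\phi(l)>0$, $l\ge1$.

Equation (2.1) holds with $v=-\sigma$. The regret is $\gamma$ for a replacement at an age outside $J$, and zero otherwise. We take $w=0$.

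Suppose that, for some $d$, every $d$ consecutive ages include a member of $J$. We claim that, whatever the distribution $\phi$, for each bounded $v_0$ there is a constant $\ell$ with

$$\lim_{n\to\infty}\{v_n(i)-ng\}=\ell-\sigma(i)\qquad\text{for all } i. \tag{3.1}$$

Given $i$, choose $k\in J$ with $k\ge i$. Replacing at age $k$ gives paths from $i$ to $0$ of each length $k-i+1+l$, $l\ge1$. Hence C1 holds with $z=0$. Clearly $S=I$, so C3 holds.

For C2, let $n$ be large and choose $k\in J$ with $n-d\le k-i\le n-1$. Replace at age $k$, and at no other time. If the resulting delay is $l$, then $-l\le X_n\le d$. Therefore

$$P\{-N\le X_n\le d\}\ge\phi(1)+\dots+\phi(N).$$

This proves C2, and (3.1) follows from theorem 1(a).

Now let $\sum l\phi(l)=\infty$. A return to state $i$ requires a replacement, and takes at least $l+i$ periods if the first delay is $l$. So every mean return time is infinite under every policy, and no stationary policy has an invariant probability distribution. Moreover, the policy that never replaces is conserving and leaves every finite set for good. Nevertheless (3.1) holds.

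**Remark 3.1.** If $J$ is finite, no state can be reached by a path from all states. By theorem 1(c), relation (3.1) then fails for some bounded $v_0$.

## Appendix

Put $u_n=v_n-ng-v$ and $Th(i)=\min_a\{b(i,a)+P_ah(i)\}$. Then $u_n=T^nu_0$, and backward induction gives

$$T^nu_0(i)=\min_RE_{i,R}\{B_n+u_0(X_n)\}. \tag{1}$$

In particular $W_n^\theta=-T^n(-\theta w)\ge0$. The operator $T$ is monotone, commutes with the addition of constants, and satisfies $T0=0$. Since the decision sets are finite, $T$ preserves bounded pointwise convergence.

The first lemma takes over the role played in [10] by the invariant distribution of an optimal policy.

**Lemma 1.** *Suppose C1 and C2 hold. Let $x_n$ be real functions on $I$, uniformly bounded above, such that $x_{n+1}(i)\le P_ax_n(i)$ for all $n$, $i$ and $a\in A^*(i)$. Then there is an $L\in[-\infty,\infty)$ such that $\limsup_nx_n(i)\le L$ for all $i$, and $x_n(i)\to L$ for $i\in S$.*

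*Proof.* Subtracting a constant, we may assume $x_n\le0$. Let $L=\sup_i\limsup_nx_n(i)$. If $L=-\infty$ there is nothing to prove, so let $L$ be finite. For every conserving policy $R$,

$$x_{m+n}(i)\le E_{i,R}\,x_m(X_n). \tag{2}$$

Let $K_0$ be the set given by C2 for $\varepsilon=1/4$. By C1 there are $N_0$ and $\delta>0$ such that, from each state of $K_0$, some conserving policy is in $z$ at time $N_0$ with probability at least $2\delta$. By first steering to $K_0$ we obtain

$$\max_{R\text{ conserving}}P_{j,R}\{X_N=z\}\ge\delta\qquad\text{for each } j\in I\text{ and all } N\ge N(j), \tag{3}$$

with suitable finite $N(j)$.

Suppose that $x_n(z)$ does not tend to $L$. Then $x_m(z)\le\lambda$ for some real $\lambda<L$ and all $m$ in an infinite set $\mathcal M$. Fix $\kappa$ with

$$\delta\lambda+(1-\delta)L<\kappa<L,$$

and note that $\kappa<0$.

Let $\varepsilon\in(0,1)$ and take $K$ from C2. By (3) there is one $N$ such that, from each $j\in K$, some conserving policy gives $X_N$ a distribution $\mu_j$ with $\mu_j(z)\ge\delta$. By (2) and Fatou's lemma,

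$$\limsup_{m\in\mathcal M}x_{m+N}(j)\le\mu_j(z)\lambda+(1-\mu_j(z))L<\kappa,\qquad j\in K.$$

As $K$ is finite, $x_{m+N}\le\kappa1_K$ on $I$ for some $m$. Using (2) again,

$$x_{m+N+n}(i)\le\kappa\max_{R\text{ conserving}}P_{i,R}\{X_n\in K\}\qquad\text{for all } i\text{ and } n.$$

Now C2 gives $L\le\kappa(1-\varepsilon)$. Since $\kappa$ does not depend on $\varepsilon$, we get $L\le\kappa$, a contradiction. Hence $x_n(z)\to L$.

Finally, suppose that $x_n(i)\to L$ and that $p=p_{ij}(a)>0$ for some $a\in A^*(i)$. In $x_{n+1}(i)\le P_ax_n(i)$, apply Fatou's lemma to the states other than $j$. This gives

$$L\le p\liminf_nx_n(j)+(1-p)L,$$

so $x_n(j)\to L$. Induction along paths from $z$ completes the proof. ∎

The next lemma, and its use in theorem 2, adapt the argument with lower and upper limits that [10] attributes to Schweitzer.

**Lemma 2.** *Let $G$ be attracting and $\kappa>0$. Let $y_n$ be real functions, uniformly bounded below, such that*

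$$y_{n+1}(i)\ge\min_a\{\kappa b(i,a)+P_ay_n(i)\}\qquad\text{for all } n\text{ and } i.$$

*Suppose that $m=\liminf_ny_n$ is bounded. Then there is a stationary policy $f$ under which $G$ is reached almost surely from every state, and*

$$m(i)\ge\kappa b(i,f(i))+P_{f(i)}m(i),\qquad i\in I. \tag{4}$$

*Moreover, $m(i)\ge\inf_{j\in G}m(j)$ for all $i$.*

*Proof.* Fatou's lemma and the finiteness of $A(i)$ give $m(i)\ge\min_a\{\kappa b(i,a)+P_am(i)\}$. Let $f(i)$ attain this minimum. Iterating (4) shows that $\kappa E_{i,f}B_\infty\le\sup m-\inf m$. So $B_\infty<\infty$ almost surely, and hence the entrance time $\tau$ of $G$ is almost surely finite. Since $m(X_t)$ is a bounded supermartingale, $m(i)\ge E_{i,f}\,m(X_\tau)$. ∎

The necessity proofs rest on the following nonlinear relative of Schur's theorem on weak convergence in $l^1$. The use of category follows Saks's proof of the Vitali–Hahn–Saks theorem [6, III.7]. We need Baire's theorem that a real pointwise limit of continuous functions on a non-empty compact metric space has a point of continuity [11, §24].

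**Lemma 3.** *Fix $i$, and suppose that $\Phi(u)=\lim_nT^nu(i)$ exists for every bounded $u$. Then, for every bounded $u$ and every $M\ge0$,*

$$\inf_{K\text{ finite}}\Phi(u+M1_{I\setminus K})=\Phi(u).$$

*Proof.* For $E\subset I$ put $\psi(E)=\Phi(u+M1_E)-\Phi(u)\ge0$. Let $\mu_n$ be the distribution of $X_n$ under a policy attaining $T^nu(i)$ in (1). Then

$$T^n(u+M1_E)(i)\le T^nu(i)+M\mu_n(E).$$

A subsequence of $\mu_n$ converges pointwise to a measure $\mu$ of mass at most one. Hence $\psi(E)\le M\mu(E)$ for every *finite* $E$.

Let $\varepsilon>0$, and choose a finite $K_0$ with $M\mu(I\setminus K_0)\le\varepsilon$. Identify the family $\Omega$ of all subsets of $I\setminus K_0$ with the compact metrizable space $\{0,1\}^{I\setminus K_0}$. Each map $E\mapsto T^n(u+M1_E)(i)$ is continuous on $\Omega$. So the restriction of $\psi$ to $\Omega$ has a point of continuity $E_0$.

The finite sets are dense in $\Omega$, whence $\psi(E_0)\le\varepsilon$. The sets with finite complement are dense as well, so one of them satisfies $\psi(E)\le2\varepsilon$. ∎

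**Proof of theorem 1.**

(a) Let $u_n=v_n-ng-v$ be computed with the costs $c+s$, and let $|u_0|\le\theta w+M$. Choose $\theta'\in(\theta,\theta^*)$ and put $\alpha=\theta/\theta'<1$. Let $W_n=W_n^{\theta'}$, computed without surcharge. Then

$$W_{n+1}(i)\ge P_aW_n(i)-b(i,a)\qquad\text{for all } a\in A(i). \tag{5}$$

Lemma 1 applies to $-W_n$. So there is a $\lambda\in[0,\infty]$ with $W_n\to\lambda$ on $S$ and $\liminf_nW_n\ge\lambda$ on $I$. By C4, $\lambda$ is finite and

$$W_n(i)\to\lambda\qquad\text{for all } i. \tag{6}$$

Put $x_n=u_n-\alpha W_n$ and $y_n=u_n+\alpha W_n$. Combining (5) with $u_{n+1}(i)=\min_a\{b(i,a)+s(i,a)+P_au_n(i)\}$, we find

$$x_{n+1}(i)\le P_ax_n(i)\quad(a\in A^*(i)),\qquad y_{n+1}(i)\ge\min_a\{(1-\alpha)b(i,a)+P_ay_n(i)\}.$$

Since $x_0\le M$ and $y_0\ge-M$, induction gives $x_n\le M$ and $y_n\ge-M$. That is,

$$|u_n|\le\alpha W_n+M. \tag{7}$$

Apply lemma 1 to $x_n$. In view of (6) and (7), there is a finite $\ell$ such that $u_n\to\ell$ on $S$ and $\limsup_nu_n\le\ell$ on $I$.

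By (6) and (7), the function $\liminf_ny_n$ is bounded. It equals $\ell+\alpha\lambda$ on $S$. By C3 and lemma 2 with $\kappa=1-\alpha$, it is at least $\ell+\alpha\lambda$ everywhere. Hence $\liminf_nu_n\ge\ell$ on $I$, which proves (2.3).

(b) *Condition C4.* Take $s=0$ and $v_0=v-\theta w$. Then $u_n=-W_n^\theta$, so (2.3) gives C4.

*Conditions C1 and C2.* Put the surcharge $\gamma$ on every non-conserving decision, and let $T_1$ be the resulting operator. Let $T_0h(i)=\min_{a\in A^*(i)}P_ah(i)$.

If $h$ takes its values in an interval of length $\gamma$, then $T_1h=T_0h$, and this function takes its values in the same interval. Thus $T_0^nh=T_1^nh$ tends to a constant. As $T_0$ is positively homogeneous, $T_0^nh$ tends to a constant $\Phi(h)$ for every bounded $h$.

Apply lemma 3, with $u=0$ and $M=1$, to the model that has only the conserving decisions. For each $\varepsilon>0$ we obtain a finite $K$ with $\Phi(1_{I\setminus K})\le\varepsilon$. By (1), this gives C2.

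Furthermore, for each $j$ the limit

$$q(j)=\lim_n\max_{R\text{ conserving}}P_{i,R}\{X_n=j\}=-\Phi(-1_{\{j\}})$$

exists and is independent of $i$. For the set $K$ belonging to $\varepsilon=1/2$ we have $\sum_{j\in K}q(j)\ge1/2$. Any $z$ with $q(z)>0$ satisfies C1.

*Condition C3.* Now put the surcharge $\gamma$ only on the non-conserving decisions in states of $S$. Let $T_2$ be the resulting operator and let $u=-\gamma1_{I\setminus S}$. Then $T_2^nu\ge-\gamma$ on $I$. By induction,

$$T_2^nu=0\quad\text{on } S. \tag{8}$$

Indeed, in a state of $S$ a conserving decision keeps the system in $S$ and yields $0$, while any other decision yields at least $\gamma-\gamma=0$.

Suppose that C3 fails for a stationary policy $f$ and an initial state $i$. The events

$$F_t=\Big\{X_r\notin S\text{ for all } r\ge t,\ \ \sum_{r\ge t}b(X_r,\Delta_r)\le\gamma/4\Big\}$$

increase with $t$, and some $F_{t_0}$ has positive probability. Let $\chi(j)=P_{j,f}(F_0)$. For $t\ge t_0$ the Markov property gives

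$$\chi(X_t)=P_{i,f}(F_t\mid X_0,\dots,X_t)\ge P_{i,f}(F_{t_0}\mid X_0,\dots,X_t).$$

By Lévy's zero-one law, the right-hand side tends to $1$ almost surely on $F_{t_0}$. Hence $\chi(j)>1/2$ for some $j$.

Start in $j$ and follow $f$ until the first time $t$ at which $X_t\in S$ or $B_t+b(X_t,f(X_t))>\gamma/4$. From that time on use conserving decisions. This policy pays no surcharge, has $B_\infty\le\gamma/4$, and stays outside $S$ forever with probability greater than $1/2$. Consequently $T_2^nu(j)\le\gamma/4-\gamma/2$ for all $n$. Together with (8), this contradicts (2.3).

(c) Sufficiency is part (a). For necessity, let $\gamma>0$ be a lower bound for the positive regrets. In (b) the surcharges served only to make certain regrets at least $\gamma$. The same proof therefore applies with $T_1=T_2=T$. ∎

**Remark 1.** Suppose that C1–C3 hold and $P_aw\le\rho w+d$, as in remark 2.1. The functions

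$$\tilde w_n=\rho^nw+d(1-\rho^n)/(1-\rho)$$

satisfy $P_a\tilde w_n\le\tilde w_{n+1}$ and tend to the constant $d/(1-\rho)$. Hence $y_n=\theta\tilde w_n-W_n^\theta$ satisfies the inequality of lemma 2 with $\kappa=1$, and $0\le y_n\le\theta\tilde w_n$.

By lemma 1, $W_n^\theta$ has a finite constant limit $\lambda$ on $S$, and $\liminf_nW_n^\theta\ge\lambda$ on $I$. Lemma 2 gives $\limsup_nW_n^\theta\le\lambda$ on $I$. So C4 holds.

**Proof of theorem 2.** The functions $u_n$ are uniformly bounded. Let $m$ and $\bar m$ be their lower and upper limits, and let $G$ be the union of the basic classes. Lemma 1, applied in each restricted model, shows that $m=\bar m$ on $G$.

Take $f$ from lemma 2 with $y_n=u_n$ and $\kappa=1$. Fatou's lemma gives $\bar m(i)\le b(i,f(i))+P_{f(i)}\bar m(i)$. Subtracting (4), we see that $(\bar m-m)(X_t)$ is a bounded non-negative submartingale under $f$. It vanishes at the entrance time of $G$, which is almost surely finite. Hence $\bar m=m$ on $I$. ∎

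Formula (2.4) has the form of the dual representation of a convex risk measure [7, chap. 4]. The continuity property that such a representation requires is supplied here by lemma 3. The rest is a separation argument.

For $\xi=(\mu,\beta)$ and bounded $u$, write $\langle\xi,u\rangle=\beta+\sum_j\mu(j)u(j)$. Let $Z$ be the set of pairs in which $\mu$ is a probability distribution and $\beta\ge0$.

**Lemma 4.** *Let $U,V\subset Z$ be non-empty convex sets at distance at least $\eta>0$. Suppose that $U$ is closed under increasing $\beta$, and that $\beta\le\bar\beta$ on $V$. Then there is a function $u$ with $|u|\le C$ and*

$$\inf_{\xi\in U}\langle\xi,u\rangle\ge\sup_{\xi\in V}\langle\xi,u\rangle+\eta',$$

*where $C$ and $\eta'>0$ depend only on $\eta$ and $\bar\beta$.*

*Proof.* By the Hahn–Banach theorem there are $h$ and $r$, with $|h|\le1$ and $|r|\le1$, such that the infimum of $r\beta+\sum\mu(j)h(j)$ over $U$ exceeds its supremum over $V$ by at least $\eta$. The hypothesis on $U$ forces $r\ge0$.

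Let $t=\eta/(2+2\bar\beta)$. Replacing $r$ by $r+t$ does not lower the infimum, and raises the supremum by at most $\eta/2$. Take $u=h/(r+t)$, $C=1/t$ and $\eta'=\eta/(2+2t)$. ∎

**Proof of theorem 3.** Fix $i$ and write $H_n$, $H$ for $H_n(i)$, $H(i)$. These are convex subsets of $Z$, closed under increasing $\beta$. By (1), for bounded $u$,

$$T^nu(i)=\min_{\xi\in H_n}\langle\xi,u\rangle,\qquad\text{and so}\qquad\limsup_nT^nu(i)\le\inf_{\xi\in H}\langle\xi,u\rangle. \tag{9}$$

*Sufficiency.* Given $u$ and $\varepsilon>0$, choose $n_k\to\infty$ and $\xi_k\in H_{n_k}$ with $\langle\xi_k,u\rangle\le\liminf_nT^nu(i)+\varepsilon$. The sequence $\xi_k$ is bounded, and the inequality persists on its convex hull. By the hull condition,

$$\inf_{\xi\in H}\langle\xi,u\rangle\le\liminf_nT^nu(i)+\varepsilon.$$

With (9) this proves (2.4). It also proves (2.2), since $|T^nu|\le\sup|u|$.

*Necessity.* Let $\Phi(u)=\lim_nT^nu(i)$, and put

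$$H^*=\{\xi\in Z:\langle\xi,u\rangle\ge\Phi(u)\text{ for all bounded } u\}.$$

We first show that $H=H^*$. By (9), $H\subset H^*$. Let $\xi\in Z\setminus H$. Then $\xi$ is at a distance at least $\eta>0$ from $H_n$ for infinitely many $n$. For these $n$, lemma 4 gives functions $h_n$ with

$$|h_n|\le C,\qquad T^nh_n(i)\ge\langle\xi,h_n\rangle+\eta'.$$

Pass to a subsequence along which $h_n\to h$ pointwise. For each finite $K$ and each $\varepsilon>0$ we eventually have $h_n\le h+2C1_{I\setminus K}+\varepsilon$. Hence

$$\Phi(h+2C1_{I\setminus K})\ge\langle\xi,h\rangle+\eta'.$$

Lemma 3 yields $\Phi(h)\ge\langle\xi,h\rangle+\eta'$, so $\xi\notin H^*$.

Next we show that $H$ is non-empty and

$$\Phi(u)=\inf_{\xi\in H}\langle\xi,u\rangle. \tag{10}$$

Let $\varepsilon>0$. Repeated use of lemma 3 gives finite sets $K_1\subset K_2\subset\cdots$ such that the functions $u^{(r)}=u+\sum_{k\le r}1_{I\setminus K_k}$ all satisfy $\Phi(u^{(r)})<\Phi(u)+\varepsilon$. Choose $n_r\to\infty$ and $\xi_r=(\mu_r,\beta_r)\in H_{n_r}$ with $\langle\xi_r,u^{(r)}\rangle<\Phi(u)+\varepsilon$. Then

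$$\beta_r+k\,\mu_r(I\setminus K_k)\le2\sup|u|+\varepsilon\qquad\text{for } k\le r.$$

So the $\beta_r$ are bounded and the $\mu_r$ are tight. A subsequence of $\xi_r$ therefore converges in norm to some $\xi\in Z$, and $\langle\xi,u\rangle\le\Phi(u)+\varepsilon$. Since $\langle\xi_r,h\rangle\ge T^{n_r}h(i)$ for every bounded $h$, we have $\xi\in H^*=H$. With (9) this proves (10).

Suppose now that the convex hull of a bounded sequence $\xi_k\in H_{n_k}$, $n_k\to\infty$, is at positive distance from $H$. By lemma 4 and (10) there is a bounded $u$ with

$$\Phi(u)\ge\langle\xi_k,u\rangle+\eta'\ge T^{n_k}u(i)+\eta'\qquad\text{for all } k.$$

Letting $k\to\infty$ gives a contradiction. So the hull condition holds.

Finally, by $H=H^*$ and (10), the set $H(i)$ and the functional $u\mapsto\lim_nT^nu(i)$ determine each other. One is therefore independent of $i$ exactly when the other is. ∎

## References

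[1] A. Arapostathis and V.S. Borkar, Average cost optimal control under weak ergodicity hypotheses: relative value iterations, arXiv:1902.01048.

[2] Y. Aviv and A. Federgruen, The value iteration method for countable state Markov decision processes, Oper. Res. Lett. 24 (1999), 223–234.

[3] R. Cavazos-Cadena, Value iteration in a class of communicating Markov decision chains with the average cost criterion, SIAM J. Control Optim. 34 (1996), 1848–1873.

[4] R. Cavazos-Cadena and E. Fernández-Gaucherand, Value iteration in a class of average controlled Markov chains with unbounded costs: necessary and sufficient conditions for pointwise convergence, J. Appl. Prob. 33 (1996), 986–1002.

[5] R.-R. Chen and S. Meyn, Value iteration and optimization of multiclass queueing networks, Queueing Systems 32 (1999), 65–97.

[6] N. Dunford and J.T. Schwartz, *Linear operators, Part I.* Interscience, New York, 1958.

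[7] H. Föllmer and A. Schied, *Stochastic finance*, 3rd ed. De Gruyter, Berlin, 2011.

[8] F. Hermans and G. de Cooman, Characterisation of ergodic upper transition operators, Int. J. Approx. Reasoning 53 (2012), 573–583.

[9] A. Hordijk, P.J. Schweitzer and H.C. Tijms, The asymptotic behaviour of the minimal total expected cost for the denumerable state Markov decision model, J. Appl. Prob. 12 (1975), 298–305.

[10] A. Hordijk and H.C. Tijms, The asymptotic behaviour of the minimal total expected cost in denumerable state dynamic programming and an application in inventory theory, Report BW 17/73, Mathematisch Centrum, Amsterdam, 1973.

[11] A.S. Kechris, *Classical descriptive set theory.* Springer, New York, 1995.

[12] P.J. Schweitzer and A. Federgruen, The asymptotic behavior of undiscounted value iteration in Markov decision problems, Math. Oper. Res. 2 (1977), 360–381.

[13] L.I. Sennott, Value iteration in countable state average cost Markov decision processes with unbounded costs, Ann. Oper. Res. 28 (1991), 261–271.
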